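# Decentralized Bilevel Optimization beyond First-Order Stationarity without Extra Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang and Ma proved that a network of agents with heterogeneous data can drive the squared hypergradient of a nonconvex-strongly-convex bilevel problem to zero at the rate $\mathcal O(1/K)$. The point found may be a strict saddle. We strengthen this conclusion under the same assumptions, which do not make the hyper-objective $\Phi$ twice differentiable. In $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2}/\sqrt{1-\rho})$ communication rounds, the agents agree on a point $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ such that, for every $\delta>0$ simultaneously, some average of Hessians of $\Phi$ within distance $\delta$ of $x$ has no eigenvalue below $-\epsilon/\delta$. The main tool is a matrix multiplicative weights update for the covariance of a Gaussian perturbation. For one prescribed radius, we also give a variant whose total number of derivative evaluations is polylogarithmic in the dimension.

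## 1 Introduction

Hyperparameter tuning and meta learning lead to problems of the form
$$\min_{x\in\mathbb R^p}\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y),$$
with $g$ strongly convex in $y$. In the decentralized version, $f$ and $g$ are averages of functions held by $n$ agents, who exchange messages only along the edges of a graph.

Chen, Huang and Ma [1] analyzed this problem with heterogeneous data. Their fastest result (Theorem 3.2 there) gives $\|\nabla\Phi(x)\|\le\epsilon$ after $\mathcal O(\epsilon^{-2})$ outer iterations. The exponent cannot be improved [2], even with polynomially many parallel queries per iteration [3]. However, the conclusion also holds at a local maximum. The usual ways to exclude such points need a Lipschitz Hessian for $\Phi$, and hence one more derivative of both $f$ and $g$. This raises a question:

<p align="center"><i>Do the same assumptions and the same rate suffice for a second-order guarantee?</i></p>

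Up to logarithmic factors, they do. We prove the following.

- In $\tilde{\mathcal O}(\epsilon^{-2})$ rounds, the agents find an $\epsilon$-stationary point that satisfies a second-order condition at all radii at once (Theorem 3.3). If $\nabla^2\Phi$ happens to be $\varrho$-Lipschitz, this gives the classical bound $\nabla^2\Phi(x)\succeq-2\sqrt{\varrho\epsilon}\,I$ without knowledge of $\varrho$.
- For one prescribed radius and curvature tolerance, the second-order guarantee adds a number of derivative evaluations that depends on $\epsilon$ and on the dimensions only through logarithms (Theorem 3.4).
- The round bound persists with stochastic derivatives (Theorem 3.5).

The guarantees hold with high probability. Theorem 3.3 uses polynomially large batches, so its local work and messages are larger than those of a first-order method.

### 1.1 Related work

**Decentralized bilevel optimization.** Work after [1] removed the Jacobian matrices [4], the inner loops [5] and the second-order oracles [6], and shortened the transient phase [7]. These results concern first-order stationarity. On one machine, Chen, Ji and Zhang [8] report $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$ as the best upper bound for that task. Our round count equals this bound times the usual network factor $(1-\rho)^{-1/2}$ [9].

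**Escaping saddle points.** Perturbed gradient descent finds second-order stationary points in $\tilde{\mathcal O}(\epsilon^{-2})$ steps when the Hessian is Lipschitz [10]. Bilevel versions [11, 12, 13] assume the additional derivatives. Under those stronger assumptions some have better exponents than ours.

The closest work is that of Guan and So [14]. They study Goldstein approximate second-order stationary points and compute them for single-machine bilevel problems without third derivatives. Our criterion is of this type, and we claim no credit for the notion. To our knowledge, neither an $\tilde{\mathcal O}(\epsilon^{-2})$ bound on sequential steps nor a query bound polylogarithmic in $p$ was known for it, even on one machine.

**Borrowed tools.** Turning a regret bound into a stationarity certificate is the idea of Cutkosky, Mehta and Orabona [15], who use it for gradients. We apply it to Hessians through matrix multiplicative weights [16, 17]. Searching for negative curvature with gradient differences comes from Neon and Neon2 [18, 19], and our implicit sampler is a form of Oja's iteration [20]. The new steps are Lemma A.3, which permits a constant learning rate, Lemma A.4, and the simultaneous treatment of all radii.

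## 2 Preliminaries

Let $f=\frac1n\sum_i f_i$ and $g=\frac1n\sum_i g_i$. Agent $i$ can evaluate $\nabla f_i$, $\nabla g_i$ and products of $\nabla^2g_i$ with vectors. Each of these counts as one *evaluation*. In one *round*, every agent exchanges a message with its neighbors. The agents share a random seed and know a bound $\Delta\ge\Phi(0)-\inf\Phi$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. The allowed failure probability is $\beta$.

Let $\Lambda\ge2$ be an upper bound on $n$, $p$, $q$, $1/\beta$, $\max_i\|\nabla_yg_i(0,0)\|$ and the constants in the assumptions. It also bounds $L$, $\mu$, $\Delta$, the tolerances in the theorem at hand, and their reciprocals. The notation $\tilde{\mathcal O}$ hides absolute powers of $\log\Lambda$. In our own bounds, $\mathcal O$ hides absolute constants.

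The assumptions are those of [1]. Data homogeneity is never used.

**Assumption 2.1.** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz with constants $L_{f,0},L,L,L_{g,2}$, respectively.

**Assumption 2.2.** Each $g_i(x,\cdot)$ is $\mu$-strongly convex. We set $\kappa=L/\mu$ and, enlarging $L$ if needed, take $\kappa\ge2$.

**Assumption 2.3.** The mixing matrix $W$ is symmetric and doubly stochastic, and $\rho=\|W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|<1$.

Only Theorem 3.5 uses the next assumption.

**Assumption 2.4.** The agents have unbiased samples of $\nabla f_i,\nabla g_i,\nabla^2g_i$ with bounded variances.

By Lemma A.1, $\nabla\Phi$ is Lipschitz with constant
$$\ell=4\kappa^2\,(L+L_{f,0}L_{g,2}/\mu).$$
This is of order $\kappa^3$ when the Lipschitz constants are fixed. Thus $\nabla^2\Phi$ exists almost everywhere, though it need not be continuous. For $\delta>0$, define
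$$\mathcal H_\delta(x)=\overline{\operatorname{conv}}\{\nabla^2\Phi(z):\ \|z-x\|\le\delta,\ \nabla^2\Phi(z)\text{ exists}\},$$
$$c_\delta(x)=\min\{\gamma\ge0:\ M\succeq-\gamma I\text{ for some }M\in\mathcal H_\delta(x)\}.$$
At a local minimizer, $c_\delta(x)=0$ for every $\delta$ (Lemma A.2). If $\Phi$ is $\gamma$-strongly concave along some direction throughout the ball, then $c_\delta(x)\ge\gamma$.

## 3 Our Algorithms

The difficulty is that the Hessian can change completely over an arbitrarily short distance. The analysis of perturbed gradient descent needs it to stay nearly constant along the trajectory. Isotropic smoothing at radius $\delta$ restores continuity, but with a Hessian Lipschitz constant of order $\ell\sqrt p/\delta$. This puts a power of $p$ into the iteration count.

We instead learn the shape of the perturbation. Its covariance is proportional to the exponential of a negative multiple of the sum of past Hessians. If that sum has a very negative eigenvalue, the trace of the covariance must grow. We show that it can grow only when the perturbation, followed by a gradient step, decreases $\Phi$.

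### 3.1 Hypergradient estimate

All agents will run identical copies of the outer method, so they need identical hypergradient estimates. A rounding device provides these.

> **Algorithm 1: Common hypergradient estimate.** Input: a batch of points $z$ known to all agents, and a grid width $\omega$.
>
> *To average local vectors:* round their entries to $\omega\mathbb Z$, run Chebyshev-accelerated gossip until every entry has error below $\omega/(2n)$, and round to $(\omega/n)\mathbb Z$.
>
> Using this averaging, do the following for all $z$ in parallel.
> 1. Run accelerated gradient descent on $g(z,\cdot)$ from $0$ to get $\hat y$.
> 2. Run it from $0$ on $v\mapsto\frac12v^{\mathsf T}\nabla_y^2g(z,\hat y)v-\nabla_yf(z,\hat y)^{\mathsf T}v$ to get $\hat v$.
> 3. Return the average $\hat\nabla\Phi(z)$ of the vectors $\nabla_xf_i(z,\hat y)-\nabla_{xy}g_i(z,\hat y)\hat v$.

**Proposition 3.1.** *Suppose the points have norm at most $R$. Let $\theta>0$ and $b=\log(\Lambda(1+R)(1+1/\theta))$. Algorithm 1 can give all agents the same estimates, with $\|\hat\nabla\Phi(z)-\nabla\Phi(z)\|\le\theta$. It uses $\mathcal O(\sqrt\kappa\,b)$ evaluations per agent and point, and $\mathcal O(\sqrt{\kappa/(1-\rho)}\,b^2)$ rounds per batch.*

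### 3.2 Curvature test

The test takes a radius $\delta$, a tolerance $\gamma\le\ell$, and a point $x$ with $\|\nabla\Phi(x)\|\le\ell\delta$. In all our uses, $\delta$, $\gamma$, their reciprocals and $\|x\|$ are at most $\Lambda^{\mathcal O(1)}$. Let $\chi=C_0\log\Lambda$, where $C_0$ is a sufficiently large absolute constant. Set
$$\Gamma=\frac\ell\gamma,\quad T=\lceil\chi\Gamma\rceil,\quad m=\lceil\chi^5\Gamma\rceil,\quad\eta=\frac1{16\ell},\quad r=\frac\delta\chi,\quad a=\frac{\gamma\delta^2}{\chi^4},\quad\sigma=\frac{\delta}{m\sqrt p}.$$
Throughout, $u$ and $\xi$ denote fresh $N(0,I_p)$ vectors. Define
$$F(z)=\mathbb E\,\Phi(z+\sigma u),\qquad D(\zeta;v)=\frac{\nabla\Phi(\zeta+sv)-\nabla\Phi(\zeta-sv)}{2s},$$
with $s$ specified below. Let $\hat D$ be the same difference computed from $\hat\nabla\Phi$.

> **Algorithm 2: Curvature test.** For $t=1,\dots,T$:
> 1. Let $P_t=\frac1p\exp\big(-\eta\sum_{t'<t}\hat M_{t'}\big)$. Below, each $w$ is a fresh sample from $N(0,P_t)$.
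> 2. Draw $m$ trial points $z=x+r\tau w$, with $\tau$ uniform on $[0,1]$. For each one with $\|z-x\|\le\delta$, set $x^+=z-\hat\nabla\Phi(z)/\ell$ and compute
> $$\frac1m\sum_{k=1}^m\Big\langle\hat\nabla\Phi\big(x+\tfrac km(x^+-x)\big),\,x-x^+\Big\rangle.$$
> If this is at least $2a$ for some trial, return that $x^+$.
> 3. Form a Hessian estimate $\hat M_t$ from fresh points $z'=x+r\tau'w$, where $\tau'$ has density $6\tau(1-\tau)$ on $[0,1]$.
>
> If no point has been returned after $T$ iterations, return "pass".

There are two implementations.

- **Case 1: explicit matrices.** Take $s=\sigma/(pm)$ and $\theta=\ell s/(pm)$. For each coordinate vector $e_j$, average $m$ copies of $\hat D(z'+\sigma u;e_j)$, with all $pm$ draws independent. These averages are the columns of a matrix, whose symmetric part is $\hat M_t$. The agents compute $P_t$ and sample $w$ exactly.

- **Case 2: implicit matrices.** Take $s=\sigma e^{-6T}$ and $\theta=\ell se^{-2T}$. Store $m$ points $z'$ per iteration. The matrix $\hat M_t$ is the average of $\nabla^2F$ over these points and is never computed. Samples from $N(0,P_t)$ are replaced by $w=w_N$, where
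$$w_0=\frac{\xi}{\sqrt p},\qquad w_{k+1}=w_k-h\hat D(\zeta_k;w_k),\qquad N=\lceil\chi^3T^4\rceil,\quad h=\frac{\eta(t-1)}{2N}.\tag{1}$$
Each $\zeta_k$ is an independent uniform choice among the points stored before iteration $t$, plus $\sigma u$. For $t=1$, take $w=w_0$.

**Proposition 3.2.** *In both cases, any returned point satisfies*
$$\|x^+-x\|\le4\delta,\qquad\Phi(x^+)\le\Phi(x)-\gamma\delta^2/\chi^4.$$
*There is an absolute $c>0$ such that, with probability at least $1-e^{-c\chi}$, the test passes only if $c_\delta(x)\le\gamma$, and its calls to Algorithm 1 obey the following bounds.*

| | Batches | Points in total | $b$ in Proposition 3.1 |
|---|---|---|---|
| Case 1 | $\mathcal O(\chi\Gamma)$ | $\tilde{\mathcal O}(\Gamma^2(p+\Gamma))$ | $\tilde{\mathcal O}(1)$ |
| Case 2 | $\tilde{\mathcal O}(\Gamma^5)$ | $\tilde{\mathcal O}(\Gamma^6)$ | $\tilde{\mathcal O}(\Gamma)$ |

### 3.3 Deterministic decentralized bilevel optimization

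A passed test remains informative until the iterate has moved a distance comparable to its radius. Tests at large radii, which are the expensive ones, therefore rarely need repeating.

> **Algorithm 3.** Input: $\epsilon$ and a list of pairs $(\delta_j,\gamma_j)$. Start at $x=0$ with all anchors $o_j$ undefined.
> 1. While $\|\hat\nabla\Phi(x)\|>\epsilon/4$, set $x\leftarrow x-\hat\nabla\Phi(x)/\ell$. Use accuracy $\theta=\epsilon/16$ here.
> 2. For each $j$ with $o_j$ undefined or $\|x-o_j\|>\delta_j$, run Algorithm 2 on $(x,\delta_j,\gamma_j)$. If it passes, set $o_j\leftarrow x$. Otherwise set $x\leftarrow x^+$ and go to step 1.
> 3. Output $\hat x=x$.

Write $K=\ell\Delta/\epsilon^2$, and assume $K\ge1$.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold. Run Algorithm 3 with Case 1 and*
$$\delta_j=2^{j-1}\epsilon/\ell,\qquad\gamma_j=\epsilon/(4\delta_j),\qquad j=0,\dots,J,$$
*where $J$ is the first index with $\delta_J\ge\Delta/\epsilon$. With probability at least $1-\beta$, all agents output the same $\hat x$, and*
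$$\|\nabla\Phi(\hat x)\|\le\epsilon,\qquad c_\delta(\hat x)\le\frac\epsilon\delta\quad\text{for every }\delta>0.$$
*On this event the algorithm uses $\tilde{\mathcal O}(K)$ batches of at most $\tilde{\mathcal O}(K(p+K))$ points each, and the number of rounds is*
$$\tilde{\mathcal O}\left(\frac{\sqrt\kappa\,\ell\Delta}{\epsilon^2\sqrt{1-\rho}}\right).$$

In the form used in [1], $\tilde{\mathcal O}(K)$ sequential hypergradient computations give
$$\|\nabla\Phi(\hat x)\|^2+\sup_{\delta>0}\big(\delta\,c_\delta(\hat x)\big)^2\le\frac{2\ell\Delta}{K}.$$
Theorem 3.2 of [1] controls only the first term.

The guarantee adapts to any additional regularity. Suppose $\|\nabla^2\Phi(z)-\nabla^2\Phi(\hat x)\|\le\psi(\delta)$ whenever $\|z-\hat x\|\le\delta$. Then every matrix in $\mathcal H_\delta(\hat x)$ is within $\psi(\delta)$ of $\nabla^2\Phi(\hat x)$, so
$$\lambda_{\min}(\nabla^2\Phi(\hat x))\ge-\inf_{\delta>0}\{\epsilon/\delta+\psi(\delta)\}.$$
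For $\psi(\delta)=\varrho\delta$, the right side is $-2\sqrt{\varrho\epsilon}$.

The next theorem also accounts for local work.

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold, and fix $\delta>0$ and $0<\gamma\le\ell$. Put $\Gamma=\ell/\gamma$ and $S=1+\Delta/(\gamma\delta^2)$. Run Algorithm 3 with the single pair $(\delta,\gamma)$ and tolerance $\min\{\epsilon,2\ell\delta\}$. With probability at least $1-\beta$, the common output satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$ and $c_\delta(\hat x)\le\gamma$, at the following cost.*

| | Evaluations per agent | Rounds |
|---|---|---|
| Case 1 | $\tilde{\mathcal O}\big(\sqrt\kappa\,(K+S\Gamma^2(p+\Gamma))\big)$ | $\tilde{\mathcal O}\big(\sqrt{\kappa/(1-\rho)}\,(K+S\Gamma)\big)$ |
| Case 2 | $\tilde{\mathcal O}\big(\sqrt\kappa\,(K+S\Gamma^7)\big)$ | $\tilde{\mathcal O}\big(\sqrt{\kappa/(1-\rho)}\,(K+S\Gamma^7)\big)$ |

For example, with the problem constants fixed and $\gamma=\delta=\epsilon^{1/5}$, Case 2 needs only $\tilde{\mathcal O}(\epsilon^{-2})$ evaluations in total.

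### 3.4 Decentralized stochastic bilevel optimization

**Theorem 3.5.** *Let Assumptions 2.1–2.4 hold, and replace each evaluation by an average of $\Lambda^{\mathcal O(1)}$ independent samples. Then the conclusion and the round bound of Theorem 3.3 hold with probability at least $1-2\beta$.*

This result concerns communication. It does not improve known sample complexities.

## 4 Conclusion

The standard assumptions of decentralized bilevel optimization already permit a second-order guarantee at every radius, within $\tilde{\mathcal O}(\epsilon^{-2})$ rounds. We do not know whether the full conclusion of Theorem 3.3 can be reached with $\tilde{\mathcal O}(\epsilon^{-2})$ evaluations. We also do not claim that the powers of $\Gamma$ in Theorem 3.4 are optimal.

## A Appendix: Convergence analysis

We use the following known facts.

- **Gaussian shifts.** For bounded measurable $\psi$ with vector or matrix values,
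$$\|\mathbb E\psi(z+\sigma u)-\mathbb E\psi(z'+\sigma u)\|\le\sup\|\psi\|\cdot\|z-z'\|/\sigma.\tag{2}$$
In particular, $\nabla^2F=\mathbb E\nabla^2\Phi(\cdot+\sigma u)$ is $(\ell/\sigma)$-Lipschitz.
- **Golden–Thompson inequality.** For symmetric $X,Y$, we have $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- **Matrix Freedman inequality [22].** Let $X_k$ be $p\times p$ martingale differences with $\|X_k\|\le R$. Suppose the sums of the conditional expectations of $X_kX_k^{\mathsf T}$ and of $X_k^{\mathsf T}X_k$ both have norm at most $v$. Then the probability that some partial sum has norm at least $\lambda$ is at most $2p\exp(-\lambda^2/(2v+2R\lambda/3))$.
- **Inexact acceleration.** Let $\phi$ be $L$-smooth and $\mu$-strongly convex with minimizer $y^*$. Run accelerated gradient descent from $0$ with step $1/L$, momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and gradient errors of norm at most $\omega'$. Proposition 4 of [21] and strong convexity give
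$$\|y_k-y^*\|\le\frac2\mu\Big(e^{-k/(2\sqrt\kappa)}\|\nabla\phi(0)\|+k\omega'\Big).\tag{3}$$

The first lemma is standard.

**Lemma A.1.** *Let $\bar\nabla f=\nabla_xf-\nabla_{xy}g[\nabla_y^2g]^{-1}\nabla_yf$. Both $\bar\nabla f$ and $\nabla\Phi(x)=\bar\nabla f(x,y^*(x))$ are $\ell$-Lipschitz.*

*Proof.* The matrix $\nabla_{xy}g[\nabla_y^2g]^{-1}$ has norm at most $\kappa$ and is $(2\kappa L_{g,2}/\mu)$-Lipschitz. Hence $\bar\nabla f$ is Lipschitz with constant $2\kappa(L+L_{f,0}L_{g,2}/\mu)$. The implicit function theorem gives the formula for $\nabla\Phi$ and shows that $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. ∎

**Lemma A.2.** *We have $c_\delta(x)\le\ell$, and $c_{\delta'}(x')\le c_\delta(x)$ whenever $\delta'\ge\delta+\|x-x'\|$. Moreover,*
$$c_\delta(x)\le\frac2{\delta^2}\Big(\Phi(x)-\min_{\|z-x\|\le\delta}\Phi(z)\Big).$$

*Proof.* The first two claims follow from the definition. For the third, take $\gamma$ larger than the right side. Let $\Phi_\alpha$ be the convolution of $\Phi$ with a smooth probability density supported in the ball of radius $\alpha$.

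Minimize $\Phi_\alpha(z)+\frac\gamma2\|z-x\|^2$ over $\|z-x\|\le\delta-\alpha$. For small $\alpha$, all boundary values exceed the value at $x$, so a minimizer $z$ is interior. There $\nabla^2\Phi_\alpha(z)\succeq-\gamma I$, and $\nabla^2\Phi_\alpha(z)\in\mathcal H_\delta(x)$. ∎

For the point $x$ being tested, define
$$G(z)=F(x)-F(z)+\frac{\|\nabla F(z)\|^2}{2\ell}.$$
This is the decrease in $F$ guaranteed by moving to $z$ and taking a gradient step. The next lemma shows that $G$ controls both the linear and the quadratic term of the multiplicative weights update.

**Lemma A.3.** *Let $P\succeq0$ satisfy $\operatorname{tr}P\le2$, and put $A=P^{1/2}$. Let $\Psi:\mathbb R^p\to\mathbb R^p$ be a random odd map, independent of $\xi$, with a deterministic Lipschitz bound. Suppose its Jacobian satisfies $\mathbb E\|\Psi'(\xi)-A\|_F^2\le\nu^2\le1$. For an independent uniform $\tau\in[0,1]$, set*
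$$w=\Psi(\xi),\qquad z=x+r\tau w,\qquad M=\mathbb E[6\tau(1-\tau)\nabla^2F(z)].$$
*Then $\mathbb E\|w-A\xi\|^2\le\nu^2$, and*
$$-\langle M,P\rangle+\frac{\langle M^2,P\rangle}{8\ell}\le\frac6{r^2}\,\mathbb EG(z)+\mathcal O(\ell\nu).\tag{4}$$

*Proof.* Given $\Psi$, the vector $w-A\xi$ is odd in $\xi$ and has mean zero. The Gaussian Poincaré inequality gives the first claim.

For fixed $\tau$, Gaussian integration by parts gives
$$\mathbb E[\nabla F(z)\xi^{\mathsf T}\mid\tau]=r\tau\,\mathbb E[\nabla^2F(z)\Psi'(\xi)\mid\tau].$$
Multiply by $6(1-\tau)/r$ and integrate. Since $\|\nabla^2F\|\le\ell$, we obtain
$$V:=\frac6r\,\mathbb E[(1-\tau)\nabla F(z)\xi^{\mathsf T}],\qquad\|V-MA\|_F\le\ell\nu.\tag{5}$$

*Quadratic term.* The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\mathbb E[\nabla F(z)\xi^{\mathsf T}\mid\tau]\|_F^2\le\mathbb E[\|\nabla F(z)\|^2\mid\tau].$$
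Cauchy–Schwarz in $\tau$, with $\int_0^1(1-\tau)^2d\tau=1/3$, yields $\|V\|_F^2\le12r^{-2}\,\mathbb E\|\nabla F(z)\|^2$. Hence
$$\langle M^2,P\rangle=\|MA\|_F^2\le\frac{24}{r^2}\,\mathbb E\|\nabla F(z)\|^2+2\ell^2\nu^2.\tag{6}$$

*Linear term.* By (5),
$$\langle M,P\rangle=\frac6r\,\mathbb E[(1-\tau)\langle\nabla F(z),A\xi\rangle]+\mathcal O(\ell\nu).$$
Replacing $A\xi$ by $w$ changes this by $\mathcal O(\ell\nu)$. Indeed, $A\xi-w$ has mean zero, $\|\nabla F(z)-\nabla F(x)\|\le\ell r\|w\|$, and $\mathbb E\|w\|^2=\mathcal O(1)$. Integration by parts in $\tau$ gives
$$r\int_0^1(1-\tau)\langle\nabla F(x+r\tau w),w\rangle\,d\tau=\int_0^1\big(F(x+r\tau w)-F(x)\big)\,d\tau.$$
Therefore $\langle M,P\rangle=6r^{-2}\,\mathbb E[F(z)-F(x)]+\mathcal O(\ell\nu)$. Combining this with (6) proves (4). ∎

### A.1 Proof of Proposition 3.1

Let $C_k$ be the Chebyshev polynomial of degree $k$. For $\rho>0$,
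$$\Big\|\frac{C_k(W/\rho)}{C_k(1/\rho)}-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le2\big(1+\sqrt{1-\rho}\big)^{-k}.$$
For $\rho=0$, one multiplication by $W$ averages exactly. The mean of the rounded inputs has entries in $(\omega/n)\mathbb Z$, so every agent recovers it exactly. It differs from the true mean by at most $\omega\sqrt{p+q}$.

Take $\omega=e^{-Cb}$, and run each solve for $\lceil C\sqrt\kappa\,b\rceil$ steps, with $C$ a large absolute constant. By (3) and induction over the steps, all vectors being averaged have an a priori bound $e^{\mathcal O(b)}$. Each average therefore takes $\mathcal O(b/\sqrt{1-\rho})$ rounds.

Let $v^*$ be the exact minimizer in step 2. By Lemma A.1, the final error is at most
$$\ell\|\hat y-y^*(z)\|+L\|\hat v-v^*\|+\omega\sqrt{p+q}.$$
By (3), this is at most $\theta$. ∎

### A.2 Proof of Proposition 3.2

Condition on the history before iteration $t$, and suppose $\operatorname{tr}P_t\le2$. Call a sample *ideal* if it is produced from the same history and random draws, but with exact gradients. We first verify two properties in each case.

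**(P1)** The ideal sample $w$ satisfies the hypotheses of Lemma A.3 with $P=P_t$ and $\nu=1/(\chi^2\Gamma)$. Each actual point $z$ or $z'$ is within $\sigma/m$ of its ideal version.

**(P2)** Let $M_t=\mathbb E\nabla^2F(z')$ for the ideal $z'$. This is the matrix $M$ of Lemma A.3. Then
$$\|\hat M_t-M_t-E_t\|\le2\ell/m,$$
where $E_t$ is the symmetric part of a sum of independent centered matrices $X$ with $\|X\|\le2\ell/m$. Furthermore,
$$\Big\|\sum\mathbb EXX^{\mathsf T}\Big\|,\quad\Big\|\sum\mathbb EX^{\mathsf T}X\Big\|,\quad\sum\mathbb E\langle X,P_t\rangle^2$$
are all $\mathcal O(\ell^2/m)$.

#### A.2.1 Case 1: explicit matrices

Property (P1) holds with $\Psi(\xi)=P_t^{1/2}\xi$.

For (P2), let $\zeta=z'+\sigma u$ and $d_j=D(\zeta;e_j)$. Then $\|d_j\|\le\ell$, and almost surely
$$d_j=\frac12\int_{-1}^1\nabla^2\Phi(\zeta+\alpha se_j)e_j\,d\alpha.$$
By (2), $\|\mathbb Ed_j-M_te_j\|\le\ell s/\sigma$. Using $\hat D$ changes a column by at most $\theta/s$. These two errors have total operator norm at most $\sqrt p\,(\ell s/\sigma+\theta/s)\le2\ell/m$.

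The centered summands are $m$ independent copies of $X=(d_j-\mathbb Ed_j)e_j^{\mathsf T}/m$ for each $j$. Directly,
$$\sum\mathbb EX^{\mathsf T}X\preceq\frac{\ell^2}mI,\qquad\sum\mathbb E\langle X,P_t\rangle^2\le\frac{\ell^2\|P_t\|_F^2}m\le\frac{4\ell^2}m.$$
With $H=\nabla^2\Phi(\zeta)$, Jensen's inequality and (2) give
$$\mathbb E\,d_jd_j^{\mathsf T}\preceq\mathbb E[He_je_j^{\mathsf T}H]+\ell^2(s/\sigma)I.$$
Summing over $j$ and using $H^2\preceq\ell^2I$ gives $\sum\mathbb EXX^{\mathsf T}\preceq(2\ell^2/m)I$. This proves (P2).

#### A.2.2 Case 2: implicit matrices

Gradient differences are nonlinear, so (1) does not produce a Gaussian vector. Lemma A.3 only needs the Jacobian of the sampler to be close to $P_t^{1/2}$.

**Lemma A.4.** *The sampler (1) satisfies (P1).*

*Proof.* The case $t=1$ is immediate. Otherwise, set $\bar H=\mathbb E\nabla^2\Phi(\zeta_0)$. This is the average of $\hat M_1,\dots,\hat M_{t-1}$, so
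$$A=P_t^{1/2}=p^{-1/2}e^{-Nh\bar H}.$$
The parameters satisfy $Nh\ell\le T/32$, $h\ell\le1/2$, and $Nh^2\ell^2\le1/(\chi^5\Gamma^2)$.

The map $D(\zeta;\cdot)$ is odd and $\ell$-Lipschitz. Hence the ideal map $\Psi:\xi\mapsto w_N$ is odd and $e^T$-Lipschitz. Inexact gradients change $w_N$ by at most $Nhe^T\theta/s\le Te^{-T}$. Since $T\ge\chi\Gamma$ and $C_0$ is large, $rTe^{-T}\le\sigma/m$. This proves the second part of (P1). From now on all iterates are ideal.

*Moments of the Jacobian.* Given $\xi$ and the earlier draws, the points $\zeta_k\pm sw_k$ have densities. So $\nabla\Phi$ is almost surely differentiable at both. Let $H_k^\pm$ be the Hessians there, and let $H_k$ be their average. The Jacobians $B_k=\partial w_k/\partial\xi$ satisfy
$$B_0=I/\sqrt p,\qquad B_{k+1}=(I-hH_k)B_k.$$
Also $\|B_k\|\le e^T$ and $\|w_k\|\le e^T\|\xi\|$. Define
$$Q=I-h\bar H,\qquad\mathcal T(Y)=\mathbb E[\nabla^2\Phi(\zeta_0)Y\nabla^2\Phi(\zeta_0)],\qquad\mathcal L(Y)=QYQ+h^2\mathcal T(Y).$$

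For $Y\succeq0$, we have $H_kYH_k\preceq\frac12\sum_\pm H_k^\pm YH_k^\pm$. Apply this with $Y=B_kB_k^{\mathsf T}$, and use (2) conditionally to remove the shifts $\pm sw_k$. For $\Sigma_k=\mathbb EB_kB_k^{\mathsf T}$, we obtain
$$\Sigma_{k+1}\preceq\Sigma_k-h\bar H\Sigma_k-h\Sigma_k\bar H+h^2\mathcal T(\Sigma_k)+\vartheta I\preceq\mathcal L(\Sigma_k)+\vartheta I,$$
$$\|\mathbb EB_{k+1}-Q\,\mathbb EB_k\|\le\vartheta,$$
where $\vartheta=\mathcal O(\sqrt p\,e^{3T}s/\sigma)=\mathcal O(\sqrt p\,e^{-3T})$.

The linear map $\mathcal L$ preserves the semidefinite order and increases spectral norms by a factor of at most $1+3h\ell$. With $\bar A=Q^N/\sqrt p$, it follows that
$$\Sigma_N\preceq\mathcal L^N(I/p)+Ne^T\vartheta I,\qquad\|\mathbb EB_N-\bar A\|\le Ne^T\vartheta.\tag{7}$$

*A trace bound with no dimension factor.* Write
$$\mathcal L(Y)=Q\big(Y+h^2Q^{-1}\mathcal T(Y)Q^{-1}\big)Q.$$
Since $\|Q^{-1}\|\le2$, the inner map increases every Schatten norm $\|\cdot\|_{(\alpha)}$ by a factor of at most $1+4h^2\ell^2$. Hölder's inequality gives, for $0\le k<N$,
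$$\|\mathcal L(Y)\|_{(N/(k+1))}\le(1+4h^2\ell^2)\,\|Q\|_{(2N)}^2\,\|Y\|_{(N/k)}.$$
Starting from $\|I\|_{(\infty)}=1$, we get
$$\operatorname{tr}\mathcal L^N(I/p)\le e^{4Nh^2\ell^2}\|\bar A\|_F^2.$$

The matrices $A$ and $\bar A$ share an eigenbasis. The ratio of each eigenvalue of $\bar A$ to that of $A$ lies in $[e^{-Nh^2\ell^2},1]$. Thus $\|\bar A\|_F^2\le2$ and $\|A-\bar A\|_F=\mathcal O(Nh^2\ell^2)$. Expanding the square and using (7),
$$\mathbb E\|B_N-\bar A\|_F^2\le2\big(e^{4Nh^2\ell^2}-1\big)+\mathcal O(pNe^T\vartheta)=\mathcal O(\chi^{-5}\Gamma^{-2}).$$
For large $C_0$, this gives $\mathbb E\|B_N-A\|_F^2\le\chi^{-4}\Gamma^{-2}$. ∎

For (P2), take $X=(\nabla^2F(z')-M_t)/m$ for each of the $m$ ideal points. The moment bounds follow from $\|X\|\le2\ell/m$ and $\operatorname{tr}P_t\le2$. By (P1) and (2), passing to the actual points changes the average by at most $\ell/m$.

#### A.2.3 Completion of the proof in both cases

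**Step 1: returned points decrease $\Phi$.** In both cases $\theta\le\ell\delta/m^2$, and $\ell\delta^2/m\le a/\chi$. If $\|z-x\|\le\delta$, then $\|\nabla\Phi(z)\|\le2\ell\delta$, so $\|x^+-x\|\le4\delta$. The Riemann sum in Algorithm 2 estimates $\Phi(x)-\Phi(x^+)$ with error at most
$$16\ell\delta^2/m+4\delta\theta\le a.$$
Thus a returned point decreases $\Phi$ by at least $a$. Conversely, a trial that decreases $\Phi$ by at least $3a$ causes a return.

**Step 2: a large value of $G$ causes a return.** We have $|F-\Phi|\le\ell\delta^2/(2m^2)$ and $\|\nabla F-\nabla\Phi\|\le\ell\delta/m$. Smoothness gives
$$F(x^+)\le F(z)-\frac{\|\nabla F(z)\|^2}{2\ell}+\frac{\|\hat\nabla\Phi(z)-\nabla F(z)\|^2}{2\ell}.$$
Hence $\Phi(x)-\Phi(x^+)\ge G(z)-3a$.

Call an ideal trial *good* if $\|z-x\|\le\delta/2$ and $G(z)\ge7a$. The function $G$ is $6\ell\delta$-Lipschitz on the ball of radius $\delta$ about $x$. By (P1), the actual version of a good trial lies in that ball and has $G\ge6a$. It therefore causes a return.

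Let $\pi_t$ be the conditional probability that one trial is good. If $\pi_t>\chi/m$, iteration $t$ returns a point except with probability $e^{-\chi}$.

**Step 3: otherwise $\mathbb EG$ is small.** Let $A=P_t^{1/2}$. Since $\|A\|_F^2\le2$, convexity gives $\mathbb E\exp(\|A\xi\|^2/8)\le\sqrt2$. Together with Lemma A.3, this yields
$$\mathbb E\big[\|w\|^2;\ \|w\|>\tfrac\chi2\big]\le4\,\mathbb E\big[\|A\xi\|^2;\ \|A\xi\|>\tfrac\chi4\big]+4\nu^2=\mathcal O(\chi^{-4}\Gamma^{-2}).\tag{8}$$
Also $G(z)\le\mathcal O(\ell)(\delta^2+\|z-x\|^2)$. Split the expectation among good trials, other trials within distance $\delta/2$, and the tail in (8). When $\pi_t\le\chi/m$, we get
$$\mathbb EG(z)\le\mathcal O(\ell\delta^2\chi/m)+7a+\mathcal O(\ell r^2\chi^{-4}\Gamma^{-2})=\mathcal O(a).$$
Since $a/r^2=\ell\nu=\gamma/\chi^2$, inequality (4) becomes
$$-\langle M_t,P_t\rangle+2\eta\langle M_t^2,P_t\rangle\le\mathcal O(\gamma/\chi^2).\tag{9}$$

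**Step 4: the trace stays bounded.** Stop the process at a return, or at the first $t$ with $\operatorname{tr}P_t>2$. Apply (P2) and Freedman's inequality, within each iteration and across iterations. Outside an event of probability $\mathcal O(pT)e^{-\Omega(\chi)}$, the following hold at all iterations completed before stopping:
$$\|E_t\|\le\ell\sqrt{\frac\chi m},\qquad\Big\|\sum_{t'\le t}E_{t'}\Big\|\le\frac\ell\chi,\qquad\Big|\sum_{t'\le t}\langle E_{t'},P_{t'}\rangle\Big|\le\frac\ell\chi.\tag{10}$$
Here we used $\sqrt{T\chi/m}\le1/\chi$. By Step 2, we may also assume that $\pi_t\le\chi/m$ at every iteration without a return.

At such an iteration, $\eta\|\hat M_t\|\le1$. The Golden–Thompson inequality and the bound $e^{-\lambda}\le1-\lambda+\lambda^2$ for $|\lambda|\le1$ give
$$\operatorname{tr}P_{t+1}\le\operatorname{tr}P_t-\eta\langle\hat M_t,P_t\rangle+\eta^2\langle\hat M_t^2,P_t\rangle.$$
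Now use $\hat M_t^2\preceq2M_t^2+2(\hat M_t-M_t)^2$, together with (P2), (9) and (10):
$$\operatorname{tr}P_{t+1}\le\operatorname{tr}P_t-\eta\langle E_t,P_t\rangle+\mathcal O\Big(\frac1{\chi^2\Gamma}\Big).$$
Since $\operatorname{tr}P_1=1$ and $T\le2\chi\Gamma$, summing gives $\operatorname{tr}P_{t+1}\le1+\mathcal O(1/\chi)\le2$. So the process never stops because of its trace.

**Step 5: a pass certifies the curvature bound.** If the test passes, then $\operatorname{tr}P_{T+1}\le2$. Therefore
$$\lambda_{\min}\Big(\frac1T\sum_t\hat M_t\Big)\ge-\frac{\log(2p)}{\eta T}\ge-\frac\gamma2.$$
By (P2) and (10), the averages of $\hat M_t$ and of $M_t$ differ by $\mathcal O(\gamma/\chi^2)$.

Each $M_t$ equals $\mathbb E\nabla^2\Phi(\zeta)$, where $\zeta=z'+\sigma u$ and $z'$ is ideal. By (8) and Markov's inequality,
$$\Pr(\|\zeta-x\|>\delta)\le\Pr(\|w\|>\chi/2)+4/m^2=\mathcal O(\chi^{-4}\Gamma^{-2}).$$
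Conditioning on $\|\zeta-x\|\le\delta$ thus changes $M_t$ by $\mathcal O(\gamma/\chi^4)$ and produces an element of $\mathcal H_\delta(x)$. The average of these elements lies in $\mathcal H_\delta(x)$ and is $\succeq-\gamma I$. Hence $c_\delta(x)\le\gamma$.

**Step 6: cost.** An iteration of Case 1 uses $\mathcal O(1)$ batches and $\mathcal O(pm+m^2)$ points. An iteration of Case 2 uses $\mathcal O(N)$ batches and $\mathcal O(mN+m^2)$ points.

Each Gaussian vector drawn has norm at most $\chi\sqrt p$ except with probability $e^{-\chi}$. Suppose all of them satisfy this bound. In Case 1, the trace bound then gives $b=\tilde{\mathcal O}(1)$. In Case 2, the growth bound $e^T$ for (1) gives $b=\mathcal O(T)$.

The total failure probability is at most $(\chi\Lambda)^{\mathcal O(1)}e^{-\Omega(\chi)}$, which is at most $e^{-c\chi}$ for large $C_0$. ∎

### A.3 Proof of Theorem 3.3

**Progress per move.** In a gradient step, the estimate $\hat g=\hat\nabla\Phi(x)$ has error at most $\|\hat g\|/4$. So $\Phi$ decreases by at least $\|\hat g\|^2/(4\ell)$. This is at least $\epsilon^2/(64\ell)$, and also at least $\epsilon/16$ times the step length. In particular, there are at most $64K$ gradient steps.

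When step 1 ends, $\|\nabla\Phi(x)\|\le\epsilon/2\le\ell\delta_j$. Also $\gamma_j\le\ell/2$, so every test is admissible.

A point returned at scale $j$ moves the iterate by at most $4\delta_j$ and decreases $\Phi$ by at least $\epsilon\delta_j/(4\chi^4)$. Every move of either type therefore decreases $\Phi$ by at least $\epsilon/(16\chi^4)$ times its length. The whole path has length at most $16\chi^4\Delta/\epsilon$.

**Number of batches.** At scale $j$, at most $4\chi^4\Delta/(\epsilon\delta_j)$ tests return a point. Between two passes at that scale, the iterate travels more than $\delta_j$. Since $\delta_j\le2\Delta/\epsilon$, there are $\mathcal O(\chi^4\Delta/(\epsilon\delta_j))$ tests at scale $j$ in total.

Each of them has $\Gamma_j=4\ell\delta_j/\epsilon\le8K$ and uses $\mathcal O(\chi\Gamma_j)$ batches. The radius cancels in the product, which gives $\mathcal O(\chi^5K)$ batches per scale. There are $\mathcal O(\log(2K))$ scales. Each batch contains $\tilde{\mathcal O}(\Gamma_j(p+\Gamma_j))$ points.

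For large $C_0$, a union bound shows that all tests satisfy Proposition 3.2 with probability at least $1-\beta$. Proposition 3.1 then gives the round bound. The agents agree throughout, since they use the same estimates and the same seed.

**The output.** At termination, $\|\nabla\Phi(\hat x)\|\le\epsilon$. For every $j$, we have $\|\hat x-o_j\|\le\delta_j$ and $c_{\delta_j}(o_j)\le\gamma_j$. Lemma A.2 now handles three ranges that cover all $\delta>0$.

- If $\delta\le\epsilon/\ell=2\delta_0$, then $c_\delta(\hat x)\le\ell\le\epsilon/\delta$.
- If $2\delta_j\le\delta\le4\delta_j$, then $c_\delta(\hat x)\le\gamma_j\le\epsilon/\delta$.
- If $\delta\ge2\Delta/\epsilon$, then $c_\delta(\hat x)\le2\Delta/\delta^2\le\epsilon/\delta$, because $\Phi(\hat x)\le\Phi(0)$. ∎

### A.4 Proof of Theorem 3.4

The chosen tolerance ensures $\|\nabla\Phi(x)\|\le\ell\delta$ at every test. As in Section A.3, the number of gradient steps is
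$$\mathcal O\big(K+\Delta/(\ell\delta^2)\big)=\mathcal O(K+S).$$
The first pass ends the algorithm, and every other test decreases $\Phi$ by at least $\gamma\delta^2/\chi^4$. Thus there are $\tilde{\mathcal O}(S)$ tests, and all iterates have norm at most $\Lambda^{\mathcal O(1)}$.

A union bound gives correctness with probability at least $1-\beta$. Multiplying the costs in Propositions 3.1 and 3.2 gives the table. In particular, one test in Case 2 uses $\tilde{\mathcal O}(\Gamma^6\cdot\sqrt\kappa\,\Gamma)$ evaluations and $\tilde{\mathcal O}(\Gamma^5\cdot\sqrt{\kappa/(1-\rho)}\,\Gamma^2)$ rounds. ∎

### A.5 Proof of Theorem 3.5

The proof of Proposition 3.1 is unchanged if each local evaluation has an additional error of norm at most $\omega$. The later proofs allow arbitrary hypergradient errors of norm at most $\theta$.

On the success event of Theorem 3.3, the number of evaluations, the values of $1/\omega$, and the norms of the vectors multiplied by Hessians are all at most $\Lambda^{\mathcal O(1)}$. Stop the run if one of these bounds would be exceeded.

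By Chebyshev's inequality, applied conditionally to each evaluation, and a union bound, $\Lambda^{\mathcal O(1)}$ samples per evaluation make all errors at most $\omega$ with probability at least $1-\beta$. On that event, the run coincides with one in which every inaccurate evaluation is replaced by its exact value. Theorem 3.3 applies to the latter run. ∎
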